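# Vector Search Cannot Beat Sampling: Tight Bounds for $k$NN Attention and Its Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$NN attention avoids computing all $n^2$ attention scores by asking a nearest-neighbor index for the important ones. Haris (2024) used such an index to sample from the softmax, and estimated the key and value gradients to entrywise error about $\varepsilon n$ by averaging about $\varepsilon^{-2}$ random walks. We prove that, short of reading all the queries, no use of vector search improves this trade-off by more than logarithmic factors. The bound is unconditional. It allows any number of exact indexes of polynomial size, built adaptively over augmented keys, queries, or linear combinations of them.

In embedding dimension $d$, the key and value gradients take $\widetilde\Theta(\min\{nd,\varepsilon^{-2}\})$ searches for error $\varepsilon n$. The attention output and the query gradient take $\widetilde\Theta(n\min\{d,\varepsilon^{-2}\})$ searches for error $\varepsilon$. In high dimension, constant error therefore costs $\widetilde O(n)$ searches in the forward pass and $\widetilde\Omega(n^2)$ in the backward pass.

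## 1 Introduction

Self-attention compares every pair of tokens (Vaswani et al., 2017), which makes long contexts expensive. For general algorithms, the known quadratic time lower bounds rest on fine-grained hypotheses, both for the output (Alman and Song, 2023; Haverbeck et al., 2026) and for the gradients (Alman and Song, 2024). These bounds come from the hardness of nearest-neighbor search. They leave open what can be done once a fast search index is available, which is the premise of $k$NN attention.

Haris (2024) analyzed $k$NN attention as a sampling algorithm. With the lazy Gumbel method of Mussmann et al. (2017), about $\sqrt n$ retrieved keys yield one softmax sample, and $\widetilde O(\varepsilon^{-2})$ samples estimate an output entry. He extended the method to the backward pass using one-step random walks. There the guarantee is much weaker: the error in the key and value gradients is $\widetilde O(\varepsilon n)$. For constant error, his bounds call for about $n^2$ walks.

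The closest lower bounds are due to Zharkov et al. (2026), who study the output for a single query. They show that one index requires $\Theta(\sqrt n/\varepsilon)$ retrieved keys and that any number of indexes requires $\Omega(\varepsilon^{-2})$, both capped at $n$. Their bounds assume that each index is built in advance on a subset of the original keys and is probed with the original query. This assumption matters. By appending one coordinate, they reduce the cost with one index to $O(\varepsilon^{-2})$, using an algorithm that their lower bounds do not cover.

A training algorithm has still more freedom. It handles all $n$ queries together, it can index queries or centroids, and it can rebuild its indexes after each answer. We ask whether any of this removes the factor $n$ from the gradient error.

**Notation.** For $Q,K,V\in\mathbb R^{n\times d}$, write $q_i$ and $k_j$ for the rows of $Q$ and $K$. Let $A=QK^T$, $P=\mathrm{softmax}(A)$ and $O=PV$. Given the upstream gradient $D^O$, the backward pass computes

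$$D^P=D^OV^T,\qquad D^A_{ij}=P_{ij}\Big(D^P_{ij}-\sum_sP_{is}D^P_{is}\Big),$$

$$D^V=P^TD^O,\qquad D^Q=D^AK,\qquad D^K=(D^A)^TQ.$$

An input is *bounded* if all entries of $Q,K,V,D^O,D^P$ have absolute value at most $2\log n$. Errors are entrywise and additive. We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm, and $\pi_U$ for orthogonal projection onto $U$. Logarithms are natural, and a tilde hides factors $\mathrm{polylog}(n)$. Appendix A lists the standard facts we use.

### 1.1 Our Contributions

We charge one unit for a *search*, which finds the largest of polynomially many affine functions of $Q$. All other computation is free. Section 2 defines the model and shows that it covers the strategies above.

#### 1.1.1 The Cost of the Forward Pass

**Theorem 1 (informal).** Estimating $O$ or $D^Q$ to error $\varepsilon$ takes $\widetilde\Theta(n\min\{d,\varepsilon^{-2}\})$ searches.

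The term $nd$ is the cost of reading $Q$ outright. Apart from that option, neither augmenting the vectors nor sharing work among the queries improves on $\varepsilon^{-2}$ samples per token.

#### 1.1.2 The Cost of the Backward Pass

**Theorem 2 (informal).** Estimating $D^V$ or $D^K$ to error $\varepsilon n$ takes $\widetilde\Theta(\min\{nd,\varepsilon^{-2}\})$ searches.

So the error $n/\sqrt T$ of $T$ random walks is optimal, up to logarithmic factors, until $T$ is large enough to read $Q$. For $d=n$, a nearly linear number of searches gives error about $\sqrt n$, and $n^{3/2}$ searches give error about $n^{1/4}$. Constant error requires $\widetilde\Omega(n^2)$ searches. For $D^V$ this holds even when the true gradient has polylogarithmic norm.

#### 1.1.3 Simulating Searches by Linear Measurements

The usual biased-coin argument fails in this model, because one inner product between two centroids reveals the sum of all scores. We hide the answer in the second moment of Gaussian scores instead. We must then show that adaptive searches, each comparing polynomially many linear combinations, learn this moment no faster than sampling does. We prove that, given a slightly noisy copy of the input, $T$ searches can be answered with $\widetilde O(T)$ linear measurements.

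Revealing a noisy copy is the Gaussian form of a random restriction (O'Donnell et al., 2020; Kelley and Meka, 2022), and our simulation plays the role of Håstad's (1986) switching lemma. De et al. (2023) show that a single intersection of few halfspaces becomes nearly constant under such a restriction. They also bound the derivative of its measure under dilation.

An adaptive algorithm produces polyhedra of exponentially small measure, so we need bounds relative to that measure. We obtain them by extending Nazarov's normal-ray argument (see Klivans et al., 2008) from facets to all faces. The idea of revealing extra linear measurements to keep a conditional Gaussian distribution regular appears in Girish et al. (2023).

## 2 $k$NN Attention as a Search Algorithm

### 2.1 The Search Model

**Definition 3.** A *search* of size $M$ on an unknown vector $x$ is a list of at most $M$ affine functions $f_1,f_2,\dots$ with arbitrary real coefficients. Its answer is the smallest index $j$ maximizing $f_j(x)$.

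A *search algorithm* for attention is given $K,V,D^O$ and accesses $Q$ only through searches on its $nd$ entries. It may be adaptive and randomized. Its cost is its worst-case number of searches. It may return its estimate of $D^K$ in the form $Y_0+Y_1Q$, so that writing the answer does not itself require reading $Q$.

The model includes the following operations.

- A top-$k$ inner product or nearest-neighbor query over the keys costs $k$ searches, with each winner deleted in turn.
- The indexed vectors may be arbitrary functions of the keys, and the probe may be any affine function of all the queries. For inner product search, these roles may also be reversed. Every search may use a new index.
- Reading a score, or any polynomially bounded affine function of $Q$, to $\mathrm{polylog}(n)$ bits costs $\mathrm{polylog}(n)$ searches by bisection.

**Theorem 4 (Main theorem).** Let $n\le M\le n^{O(1)}$, $4\le d\le n$ and $1/n\le\varepsilon\le1/30$. Consider algorithms that use searches of size $M$ and succeed with probability at least $2/3$ on every bounded input.

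1. For each of $O$ and $D^Q$, the optimal cost for error $\varepsilon$ is $\widetilde\Theta(n\min\{d,\varepsilon^{-2}\})$.
2. For each of $D^V$ and $D^K$, the optimal cost for error $\varepsilon n$ is $\widetilde\Theta(\min\{nd,\varepsilon^{-2}\})$.

### 2.2 Upper Bounds via Sampling

The upper bounds follow the sampling approach of Haris (2024), with the Gumbel noise placed inside the index as in Mussmann and Ermon (2016).

*Proof of the upper bounds in Theorem 4.* By the Gumbel-max trick, one search draws an index from row $i$ of $P$. For independent draws $j,j'$,

$$\mathbb E[V_{j,:}]=O_{i,:},\qquad \mathbb E[(D^P_{ij}-D^P_{ij'})k_j^T]=D^Q_{i,:}.$$

If $i$ is also drawn uniformly, then

$$\mathbb E[e_jD^O_{i,:}]=D^V/n,\qquad \mathbb E[(D^P_{ij}-D^P_{ij'})e_jq_i^T]=D^K/n.$$

Every entry of these estimators is $O(\log^2n)$. By Hoeffding's inequality and a union bound, averaging $O(\varepsilon^{-2}\log^5n)$ samples gives error $\varepsilon$ in all entries. We take this many samples per row for $O$ and $D^Q$, and this many in total for $D^V$ and $D^K$.

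Alternatively, $O(nd\log n)$ searches determine every entry of $Q$ to within $n^{-10}$. This determines each $P_{ij}$ up to a factor $1+O(n^{-8})$, and hence all four matrices to within $o(1/n)$. ∎

## 3 Simulating Searches by Linear Measurements

### 3.1 Polyhedra with Few Constraints

The inputs that produce a given sequence of answers form a polyhedron, up to a null set. Consider

$$\mathcal C=\{x\in\mathbb R^N:\langle u_j,x\rangle\le\beta_j\text{ for }j\in[m]\},$$

where all $u_j\neq0$ and $\gamma(\mathcal C)>0$. Its *deficit* is $\delta(\mathcal C)=\log(1/\gamma(\mathcal C))$, and its *slacks* are $s_j(x)=\beta_j-\langle u_j,x\rangle$. For an interior point $x$, define

$$\mathcal B(x)=\mathrm{conv}\big(\{0\}\cup\{\pm u_j/s_j(x):j\in[m]\}\big).$$

Long vectors in $\mathcal B(x)$ correspond to nearly tight constraints. The next lemma says that, at a typical point, there are few independent long vectors.

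**Lemma 5 (Volume lemma).** There is a universal constant $C_0\ge1$ with the following property. Let $\ell\ge\max\{1,\log(3m)\}$ and $\Delta\ge\max\{\delta(\mathcal C),\ell\}$, and draw $x$ from $\gamma$ conditioned on $\mathcal C$. With probability at least $0.97$, for every $J$, any $J$ vectors in $\mathcal B(x)$ span a parallelepiped of $J$-dimensional volume at most
$$e^{C_0\ell\Delta}(C_0\ell^2)^J.$$

The proof is in Appendix B.

### 3.2 The Simulator

**Theorem 6.** There is a universal constant $C_1>1$ with the following property. Suppose a deterministic algorithm makes at most $T\ge1$ searches of size $M$ on $x\in\mathbb R^N$. Let $\ell\ge\log(3TM)$ and $p=1/(C_1\ell^5)$. Let $x=y+z$, where $y\sim\mathcal N(0,(1-p)I)$ and $z\sim\mathcal N(0,pI)$ are independent. Then a simulator that sees $y$ and makes at most $C_1T\ell^2$ adaptive linear measurements of $z$ reproduces all the answers with probability at least $0.95$.

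Set $\eta=1/(4eC_0\ell^2)$ and $J=\lfloor6C_0T\ell^2\rfloor+1$. The simulator maintains a subspace $U$, initially $\{0\}$, and knows $\pi_Uz$. It keeps $U$ from one search to the next.

> **Algorithm 1: Answering a search $f_1,f_2,\dots$**
>
> 1. Set $\hat x\gets y+\pi_Uz$, and let $i$ be the answer to the search at $\hat x$.
> 2. Set $\rho_j\gets\mathrm{dist}(\nabla f_j-\nabla f_i,U)$. Call $j$ a *contender* if $\rho_j>0$ and $f_i(\hat x)-f_j(\hat x)\le\eta\rho_j$.
> 3. If there is no contender, return $i$.
> 4. Otherwise, choose a contender $j$ with the largest $\rho_j$. Add $\nabla f_j-\nabla f_i$ to $U$, and measure $z$ in the new direction.
> 5. If $\dim U=J$, give up. Otherwise go to step 1.

*Proof of Theorem 6.* We identify two likely events and show that together they imply success.

*The cell of $x$ is typical.* The answer sequences split $\mathbb R^N$ into at most $M^T$ cells. Up to a null set, each cell is a polyhedron with at most $TM$ constraints. These are the nonconstant inequalities $f_j\le f_w$, where $w$ is the winner of a search in the sequence.

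Cells of measure below $0.01M^{-T}$ have total measure at most $0.01$. Every other cell has deficit at most $6T\ell$. By Lemma 5, with probability at least $0.96$, any $J$ vectors in $\mathcal B(x)$ span volume at most

$$e^{6C_0T\ell^2}(C_0\ell^2)^J<(4\eta)^{-J}.\tag{1}$$

*The unmeasured noise is small.* There are at most $T+J$ iterations in total. In each one, conditionally on the past, $x-\hat x$ is a centered Gaussian on $U^\perp$ with covariance $pI$. Hence

$$|\langle\nabla f_j-\nabla f_i,x-\hat x\rangle|\le\eta\rho_j\quad\text{for all $j$, in every iteration,}\tag{2}$$

except with probability $2(T+J)Me^{-\eta^2/(2p)}$. We have $(T+J)M=O(\ell^2e^\ell)$ and $\eta^2/p=\Omega(C_1\ell)$. So this probability is at most $0.01$ when $C_1$ is large.

Now assume (1) and (2).

*Every returned answer is correct.* Suppose there is no contender. If $\rho_j>0$, then (2) gives $f_i(x)>f_j(x)$. If $\rho_j=0$, then $f_i-f_j$ has the same value at $x$ and at $\hat x$. Thus $i$ is the answer at $x$, including the tie-breaking.

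*The simulator does not give up.* Suppose step 4 chooses $j$, and let $w$ be the true winner of the current search. By (2),

$$0\le f_w(x)-f_i(x)\le f_w(\hat x)-f_i(\hat x)+\eta\rho_w\le\eta\rho_w.$$

So either $\rho_w=0$ or $w$ is a contender. In both cases $\rho_w\le\rho_j$. Since $j$ is a contender, (2) also gives $f_i(x)-f_j(x)\le2\eta\rho_j$.

The constraints $f_i\le f_w$ and $f_j\le f_w$ therefore have slacks at most $\eta\rho_j$ and $3\eta\rho_j$. Subtracting their normals gives

$$\frac{\nabla f_j-\nabla f_i}{4\eta\rho_j}\in\mathcal B(x).$$

This vector is at distance exactly $1/(4\eta)$ from $U$, which is the span of the vectors obtained in earlier executions of step 4. After $J$ executions, these vectors would span volume $(4\eta)^{-J}$, contradicting (1). ∎

### 3.3 Estimating Quadratic Statistics

**Theorem 7.** There is a universal constant $c_0>0$ with the following property. Let $G_1,\dots,G_k$ be quadratic polynomials on $\mathbb R^N$ whose Hessians satisfy

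$$\|H_i\|_F=\sigma>0,\qquad\Big\|\sum_iH_i^2\Big\|_{\rm op}\le\sigma^2/R.$$

Suppose a randomized algorithm makes at most $T\ge1$ searches of size $M$ on $x\sim\gamma$ and outputs numbers $\widehat G_1,\dots,\widehat G_k$. If $\ell\ge\log(3TM)$ and $T\le c_0kR/\ell^2$, then

$$\frac1k\sum_{i=1}^k\Pr\big[|\widehat G_i-G_i(x)|\le c_0\sigma/\ell^5\big]\le\frac14.$$

*Proof.* Fix the algorithm's coins and answer its searches with the simulator. If the simulator gives up, output zeros. This changes each probability by at most $0.05$.

Condition on everything the simulator has seen. The outputs are now fixed, and $x=\hat x+\sqrt p\,\pi_{U^\perp}\xi$ for a standard Gaussian $\xi$. Moreover,

$$\sum_i\|\pi_UH_i\|_F^2=\mathrm{tr}\Big(\pi_U\sum_iH_i^2\Big)\le\frac{\sigma^2\dim U}{R}\le C_1c_0k\sigma^2.$$

For small $c_0$, all but $k/20$ indices satisfy $\|\pi_UH_i\|_F\le\sigma/4$. For each such index,

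$$\|\pi_{U^\perp}H_i\pi_{U^\perp}\|_F\ge\|H_i\|_F-2\|\pi_UH_i\|_F\ge\sigma/2.$$

The linear and quadratic parts of a polynomial in $\xi$ are uncorrelated. Hence the conditional variance of $G_i(x)$ is at least $\frac{p^2}{2}(\sigma/2)^2$. Since $p=1/(C_1\ell^5)$, the Carbery–Wright inequality bounds the conditional probability in question by $O(\sqrt{C_1c_0})$. This is at most $0.05$ for small $c_0$.

The three contributions of $0.05$ sum to less than $1/4$. ∎

## 4 Lower Bounds for Attention and Its Gradients

### 4.1 The Hard Instance

In our instance, one key receives about a third of the attention of every query. Its exact share depends on the softmax normalizer, and its gradient adds these shares over all queries. A shared heavy key is also used in Proposition A.3 of arXiv:2612.38629, to show that the bias of one particular estimator accumulates.

Let $2\le b\le d-2$ and $\theta>0$. For $x_1,\dots,x_n\in\mathbb R^b$, define

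$$q_i=(\theta x_i,1,0,\dots,0),\qquad
k_j=\begin{cases}e_j,&j\le b,\\ \log\!\big(\tfrac{b}{n-b-1}\big)\,e_{b+1},&b<j<n,\\ (\log b)\,e_{b+1}+e_{b+2},&j=n.\end{cases}$$

Set $V_{n1}=1$ and $D^O_{i1}=g_i\in\{0,\pm1\}$. All other entries of $V$ and $D^O$ are zero. A search on $Q$ is then a search on the vectors $x_i$. Define

$$L(x)=\log\Big(\frac1b\sum_{j=1}^be^{\theta x(j)}\Big),\qquad h_1(\lambda)=\frac1{2+e^\lambda},\qquad h_2=h_1(1-h_1).$$

The three groups of keys contribute $be^{L(x_i)}$, $b$ and $b$ to the normalizer of row $i$. Thus $P_{in}=h_1(L(x_i))$ and $D^A_{in}=g_ih_2(L(x_i))$, which gives

$$\begin{aligned}
O_{i1}&=h_1(L(x_i)),& D^Q_{i,b+2}&=g_ih_2(L(x_i)),\\
D^V_{n1}&=\sum_ig_ih_1(L(x_i)),\qquad& D^K_{n,b+1}&=\sum_ig_ih_2(L(x_i)).
\end{aligned}\tag{3}$$

Column $b+1$ of $Q$ consists of ones. So an estimate $Y_0+Y_1Q$ of $D^K$ gives an explicit number for the entry in (3).

### 4.2 Reducing to a Quadratic Statistic

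**Lemma 8.** Let $h\in\{h_1,h_2\}$, $F=h\circ L$, $\ell\ge\log(3b)$ and $\theta\le1/\ell$. There is a quadratic polynomial $G$ on $\mathbb R^b$, with Hessian $H$, such that

$$\|H\|_{\rm op}=O(\theta^2/b),\qquad\|H\|_F=\Theta(\theta^2/\sqrt b),$$

and $F-G$ has mean zero and standard deviation $O(\theta\ell\|H\|_F)$ under $\gamma$.

*Proof.* Take the second-order Taylor polynomial of $F$ at $0$, and shift it by a constant to match the mean of $F$. With $E=\mathbf 1\mathbf 1^T/b$, its Hessian is

$$H=\frac{\theta^2}{b}\big(h'(0)(I-E)+h''(0)E\big).$$

The norm bounds follow because $h_1'(0)=-1/9$, $h_2'(0)=-1/27$ and $b\ge2$.

Let $\psi(u,\lambda)=h'(\lambda)e^{u-\lambda}$, and let $\psi_1$ be its first-order Taylor polynomial at the origin. Writing $\bar x$ for the average coordinate of $x$, we have

$$\partial_jF=\frac\theta b\,\psi(\theta x(j),L(x)),\qquad\partial_jG=\frac\theta b\,\psi_1(\theta x(j),\theta\bar x).$$

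Put $\mu=\theta\|x\|_\infty$. Then $|L(x)|\le\mu$, and Hoeffding's lemma gives $|L(x)-\theta\bar x|\le\mu^2/2$. The first three derivatives of $h$ are bounded, so the second derivatives of $\psi$ are $O(e^{2\mu})$ on $[-\mu,\mu]^2$. Therefore

$$|\partial_j(F-G)|=O(\theta\mu^2e^{2\mu}/b).$$

The variable $\|x\|_\infty$ is sub-Gaussian with parameter $O(\sqrt\ell)$, so $\mathbb E[\mu^4e^{4\mu}]=O(\theta^4\ell^2)$. The Gaussian Poincaré inequality now gives $\mathrm{Var}(F-G)=O(\theta^6\ell^2/b)$. ∎

### 4.3 Putting It Together

*Proof of the lower bounds in Theorem 4.* Consider a correct algorithm of cost $T$. We may assume that $n$ is large and $T\le n^2$. Set $\ell=\log(3n^2M)=\Theta(\log n)$.

*A counting bound.* Take $b=2$, $g_i=1$ and $\theta x_i=\pm(1,1)$, so that $L(x_i)=\pm1$. Both choices of $h$ satisfy $|h(1)-h(-1)|>1/15\ge2\varepsilon$.

In part 1, no output is correct for two different sign patterns. Thus $M^T\ge\frac23\,2^n$ and $T=\widetilde\Omega(n)$. In part 2, the all-plus and all-minus patterns require different outputs, so $T\ge1$. This proves the theorem whenever $1/\varepsilon$ is polylogarithmic.

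*Parameters.* Let $F,G,H$ be as in Lemma 8, with $\theta=c/\ell^6$ for a small constant $c$. Put

$$\zeta=\frac{c_0\|H\|_F}{2\ell^5}.$$

For small enough $c$, the standard deviation of $F-G$ is at most $\zeta/5$. Also, $\zeta\ge2\kappa/\sqrt b$ for some $\kappa=\Theta(\ell^{-17})$ that does not depend on $b$.

Let $N_0=\lfloor\kappa^2/\varepsilon^2\rfloor$. If $N_0<2$, the counting bound applies. Otherwise, set $b=\min\{d-2,N_0\}$. The Gaussian inputs below are bounded with probability $1-o(1)$.

*Part 1.* Draw $x_1,\dots,x_n$ independently from $\gamma$, and set every $g_i=1$. The $n$ polynomials $G(x_i)$ use disjoint variables. They satisfy the hypotheses of Theorem 7 with $k=n$, $\sigma=\|H\|_F$ and $R=\Omega(b)$.

By (3), the algorithm estimates each $F(x_i)$ to within $\varepsilon\le\kappa/\sqrt b\le\zeta$. By Chebyshev's inequality, $|F(x_i)-G(x_i)|\le\zeta$ except with probability $1/25$. So each estimate is within $2\zeta=c_0\sigma/\ell^5$ of $G(x_i)$ with probability at least $2/3-1/25-o(1)>1/4$. Theorem 7 forces

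$$T=\Omega(nb/\ell^2)=\widetilde\Omega(n\min\{d,\varepsilon^{-2}\}).$$

*Part 2.* Let $a=\min\{n,\lfloor N_0/b\rfloor\}$, so that

$$\tfrac12\min\{n(d-2),N_0\}\le ab\le N_0.$$

Draw $\xi_1,\dots,\xi_a\in\mathbb R^b$ independently from $\gamma$. Use each of them as $x_i$ in $w=\lfloor n/a\rfloor\ge n/(2a)$ rows, with $g_i=1$. In any remaining rows, set $x_i=0$ and $g_i=0$. By (3), the algorithm estimates $w\sum_sF(\xi_s)$ to within

$$\varepsilon n\le\frac{\kappa n}{\sqrt{ab}}\le w\sqrt a\,\zeta.$$

The single polynomial $w\sum_sG(\xi_s)$ satisfies the hypotheses of Theorem 7 with $k=1$, $\sigma=w\sqrt a\,\|H\|_F$ and $R=\Omega(ab)$. By independence, its difference from $w\sum_sF(\xi_s)$ has mean zero and standard deviation at most $w\sqrt a\,\zeta/5$.

As in part 1, the estimate is within $2w\sqrt a\,\zeta=c_0\sigma/\ell^5$ of this polynomial with probability greater than $1/4$. Therefore

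$$T=\Omega(ab/\ell^2)=\widetilde\Omega(\min\{nd,\varepsilon^{-2}\}).\qquad∎$$

**Remark 9 (A single query).** Applying the proof of part 1 to one row gives $\widetilde\Omega(\min\{d,\varepsilon^{-2}\})$ searches. So for $\varepsilon^{-2}\le d\le n$, the augmented algorithm of Zharkov et al. (2026) is optimal up to logarithmic factors among all augmentations covered by Definition 3.

**Remark 10 (Small gradients).** The quadratic bound does not depend on the gradient being large. Take $d=n$ and $\varepsilon=1/n$ in part 2, and round $a$ down to an even number. Set $g_i=-1$ on the rows that use the first $a/2$ vectors. The proof is unchanged, and now $\mathbb E D^V=0$.

For $t\le b$, we have $\partial P_{ij}/\partial x_i(t)=\theta P_{it}(\mathbf 1_{j=t}-P_{ij})$ and $P_{it}\le e^{\theta x_i(t)}/b$. The Poincaré inequality gives $\sum_j\mathrm{Var}(P_{ij})=O(1/b)$. Hence

$$\mathbb E\|D^V\|_F^2=O(w^2a/b)=\mathrm{polylog}(n).$$

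By Markov's inequality, the bound $\widetilde\Omega(n^2)$ persists under the promise that $\|D^V\|_F\le\mathrm{polylog}(n)$.

**Remark 11 (Norms and Euclidean indexes over the queries).** Definition 3 does not give free access to the inner products $\langle q_i,q_{i'}\rangle$. Consider instead a model in which $Q$ and $K$ are both hidden, and searches are affine in *all* inner products among queries and keys. This covers Euclidean nearest-neighbor search among arbitrary linear combinations of them. Here $D^Q$ may be returned as $Y_0+Y_1K$.

For $d=2n+2$, the lower bounds $\widetilde\Omega(n\min\{n,\varepsilon^{-2}\})$ and $\widetilde\Omega(\varepsilon^{-2})$ hold in this model too. The score matrix of our instance satisfies $\|A\|_{\rm op}\le n\log n$ with probability $1-o(1)$. In that case,

$$\begin{pmatrix}(n\log n)I&A\\A^T&(n\log n)I\end{pmatrix}$$

is the Gram matrix of $n$ queries and $n$ keys in $\mathbb R^{2n}$. A random rotation makes all their entries at most $2\log n$ in absolute value with high probability. Append $(1,0)$ to each query, $(0,1)$ to the last key, and $(0,0)$ to the other keys. All inner products are affine in the $x_i$, and (3) holds with the appended coordinates in place of $b+1$ and $b+2$. The same proof applies.

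## 5 Conclusion

We determined, up to logarithmic factors, how many searches are needed to approximate attention and each of its gradients. In every case, the better of sampling and reading all the queries is optimal. In particular, a more elaborate use of the index cannot remove the factor $n$ from the error of the random-walk gradient estimators.

Our bounds count searches, with scores read to finite precision. They are not running-time bounds for algorithms that read $Q$ and then process it nonlinearly. They also do not cover a backward pass that is handed the exact softmax normalizers, since our instance hides its answer in those numbers. Finally, the proof loses a factor $O(\log^{36}n)$, which we have not tried to optimize.

## Appendix A: Preliminaries

We use the following standard facts.

- **Gumbel-max trick.** If $\Gamma_1,\dots,\Gamma_n$ are independent standard Gumbel variables, then $\arg\max_j(A_{ij}+\Gamma_j)$ is distributed as row $i$ of $P$.
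- **Hoeffding's lemma.** If $|X|\le\mu$, then $0\le\log\mathbb Ee^X-\mathbb EX\le\mu^2/2$.
- **Gaussian Poincaré inequality.** For smooth $f$, $\mathrm{Var}_\gamma(f)\le\mathbb E_\gamma|\nabla f|^2$.
- **Carbery–Wright inequality (2001).** For a nonzero polynomial $f$ of degree at most two and $t>0$, we have $\Pr_\gamma[|f|\le t(\mathbb E_\gamma f^2)^{1/2}]=O(\sqrt t)$, with a universal constant.
- **Adaptive measurements.** Suppose $z\sim\mathcal N(0,pI)$ is measured along adaptively chosen directions that span $U$. Conditionally on the results, $\pi_{U^\perp}z$ is distributed as $\mathcal N(0,pI)$ on $U^\perp$.

## Appendix B: Proof of Lemma 5

We keep the notation of Section 3.1. The case $m=0$ is trivial, so assume $m\ge1$. Write $\delta=\delta(\mathcal C)$, let $\varphi$ be the standard Gaussian density, and let $\mathbb E_{\mathcal C}$ denote expectation under $\gamma$ conditioned on $\mathcal C$. Jensen's inequality gives

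$$\mathbb E_{\mathcal C}f\le\delta+\log\int e^f\,d\gamma.\tag{4}$$

### B.1 Shrinking a Polyhedron

**Lemma 12.** Suppose every $\beta_j>0$, and let $t(x)=\min_js_j(x)/\beta_j$. Then

$$\mathbb E_{\mathcal C}\,t^{-1/2}\le26\sqrt{\ell(\delta+1)}.$$

*Proof.* Set $\tau=1/(20\ell)$. Let $\Pi(x)$ be the point of $(1-\tau)\mathcal C$ nearest to $x$, and let $v(x)=x-\Pi(x)$.

The map $v$ is Lipschitz and piecewise affine, with one piece for each face. On each piece, its derivative is the orthogonal projection $R_x$ onto the span of the normals tight on that face, and $v(x)$ lies in this span. Let $\mathrm{rk}(x)$ be the rank of $R_x$. We first bound its mean.

For $x\in\mathcal C$, the point $(1-\tau)x$ belongs to $(1-\tau)\mathcal C$. The nearest-point condition gives $\langle v,(1-\tau)x-\Pi(x)\rangle\le0$, that is, $|v|^2\le\tau\langle x,v\rangle$. Since $\langle x,v\rangle\le|R_xx|\,|v|$, we get

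$$|v|\le\tau|R_xx|,\qquad0\le\langle x,v\rangle\le\tau|R_xx|^2.\tag{5}$$

The map $x\mapsto x+v(x)$ is injective. Indeed, $\Pi(x+v(x))=\Pi(x)$, so $x$ is the midpoint of its image and the projection of that image. The Jacobian determinant is $2^{\mathrm{rk}(x)}$. Changing variables gives

$$\int2^{\mathrm{rk}(x)}e^{-\langle x,v\rangle-|v|^2/2}\,d\gamma\le1.$$

By (4) and (5),

$$(\log2)\,\mathbb E_{\mathcal C}\mathrm{rk}\le\delta+\tfrac32\tau\,\mathbb E_{\mathcal C}|R_xx|^2.\tag{6}$$

For a fixed subspace $W$, we have $\int e^{|\pi_Wx|^2/4}d\gamma=2^{(\dim W)/2}$. Sum this over the spans of linearly independent sets of normals, using $\sqrt2e^{-\ell}\le1/(2m)$. This gives

$$\int e^{|R_xx|^2/4-\ell\,\mathrm{rk}(x)}\,d\gamma\le\sum_{S\subseteq[m]}(2m)^{-|S|}\le e^{1/2}.$$

By (4), $\mathbb E_{\mathcal C}|R_xx|^2\le4\ell\,\mathbb E_{\mathcal C}\mathrm{rk}+4\delta+2$. Substituting into (6) gives $(\log2-0.3)\,\mathbb E_{\mathcal C}\mathrm{rk}\le1.3\delta+0.15$. Hence

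$$\mathbb E_{\mathcal C}\mathrm{rk}\le4(\delta+1).$$

At a boundary point of $\mathcal C$ with outer unit normal $\nu$, we have $\langle\Pi(x),\nu\rangle\le(1-\tau)\langle x,\nu\rangle$. Thus $\langle v,\nu\rangle\ge\tau\langle x,\nu\rangle$. The divergence theorem and (5) give

$$\begin{aligned}
\frac{d}{d\lambda}\gamma(\lambda\mathcal C)\Big|_{\lambda=1}
&=\int_{\partial\mathcal C}\langle x,\nu\rangle\varphi
\le\frac1\tau\int_{\partial\mathcal C}\langle v,\nu\rangle\varphi\\
&=\frac1\tau\int_{\mathcal C}\big(\mathrm{rk}(x)-\langle x,v\rangle\big)\,d\gamma
\le80\ell(\delta+1)\gamma(\mathcal C).
\end{aligned}$$

The same bound holds for every dilate of $\mathcal C$. So $g(\lambda)=\delta(\lambda\mathcal C)+1$ satisfies $-\lambda g'(\lambda)\le80\ell g(\lambda)$, and $g(\lambda)\le\lambda^{-80\ell}g(1)$ for $0<\lambda\le1$. For $0<\omega\le1/(160\ell)$, Bernoulli's inequality then gives

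$$\Pr_{\mathcal C}[t<\omega]=1-\frac{\gamma((1-\omega)\mathcal C)}{\gamma(\mathcal C)}\le g(1-\omega)-g(1)\le160\ell(\delta+1)\,\omega.$$

For larger $\omega$, the last expression exceeds $1$, so it still bounds the probability. Integrating this tail bound gives $\mathbb E_{\mathcal C}\,t^{-1/2}\le2\sqrt{160\ell(\delta+1)}$. ∎

### B.2 Finding the Nearly Tight Directions

**Lemma 13.** To almost every $x\in\mathcal C$ one can assign a subspace $W$ and a number $r>0$ such that

$$s_j(x)\ge r\,\mathrm{dist}(u_j,W)\quad\text{for every }j,$$

with $\mathbb E_{\mathcal C}\dim W\le20\Delta$ and $\mathbb E_{\mathcal C}\,r^{-1/2}\le52\ell$.

*Proof.* We reveal $x$ one direction at a time. The state consists of a subspace $W$, the vector $\pi_Wx$, and thresholds $\alpha_j$ satisfying $\langle u_j,x\rangle\le\alpha_j\le\beta_j$. Initially $W=\{0\}$ and $\alpha_j=\beta_j$. Put

$$u_j'=\pi_{W^\perp}u_j,\qquad\alpha_j'=\alpha_j-\langle u_j,\pi_Wx\rangle,$$

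and call $j$ *live* if $u_j'\ne0$. The *current polyhedron* is

$$\{x'\in W^\perp:\langle u_j',x'\rangle\le\alpha_j'\text{ for all live }j\}.$$

We maintain the invariant that, given the history, $\pi_{W^\perp}x$ is a standard Gaussian on $W^\perp$ conditioned on the current polyhedron. There are two kinds of steps.

- **Pin.** If some live $i$ has $\alpha_i'<|u_i'|$, take the first such $i$. Reveal $\langle u_i',x\rangle$ and add $u_i'$ to $W$.
- **Shrink.** Otherwise, let $t$ be the minimum of $1-\langle u_j',x\rangle/\alpha_j'$ over live $j$, and let $i$ be the first index attaining it. Reveal $i$ and $\langle u_i',x\rangle$, which determine $t$. Decrease each live $\alpha_j$ by $t\alpha_j'$, and add $u_i'$ to $W$. If no constraint is live, set $t=1$ and change nothing.

A pin clearly preserves the invariant. For a shrink, fix the revealed value. The event that $i$ attains the minimum says exactly that the decreased thresholds hold. For constraints that stop being live, this condition and the tie-breaking depend only on the revealed value. For the others, ties have probability zero. So a shrink also preserves the invariant.

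Stop after $\Lambda=\lceil\Delta/\ell\rceil$ shrinks. Each pin makes a constraint stop being live, so there are at most $m+\Lambda$ steps.

*Change in the deficit.* Let $\delta_{\rm old}$ and $\delta_{\rm new}$ be the deficits of the current polyhedron before and after a step. Describe the outcome by $i$ and $\xi=\langle u_i',x\rangle/|u_i'|$. On the set of possible outcomes, its density is $\varphi(\xi)e^{\delta_{\rm old}-\delta_{\rm new}}$. Conditionally on the past, therefore,

$$\mathbb E\,e^{\delta_{\rm new}-\delta_{\rm old}}\le\sum_i\int_{\text{possible }\xi}\varphi(\xi)\,d\xi.$$

In a pin, $i$ is fixed and $\xi<1$, so the right side is at most $\gamma((-\infty,1])<e^{-1/6}$. In a shrink, it is at most $m$. By Jensen's inequality,

$$(\text{current deficit})+\tfrac16(\text{number of pins})-\ell\,(\text{number of shrinks})$$

is a supermartingale. Deficits are nonnegative, and $\delta+\ell\Lambda\le3\Delta$. By optional stopping, the expected number of pins is at most $18\Delta$, and the expected deficit just before each shrink is at most $3\Delta$. In particular, $\mathbb E\dim W\le18\Delta+\Lambda\le20\Delta$.

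*Accumulated slack.* Let $t_1,\dots,t_\Lambda$ be the values of $t$ in the shrinks, and let $r$ be their sum. At a shrink, all live $\alpha_j'$ are positive, so Lemma 12 applies to the current polyhedron. With Jensen's inequality it gives

$$\mathbb E\,t_s^{-1/2}\le26\sqrt{\ell(3\Delta+1)}\le52\sqrt{\ell\Delta}.$$

This also covers the case $t=1$ with no live constraint. By convexity,

$$\mathbb E\,r^{-1/2}\le\Lambda^{-3/2}\sum_s\mathbb E\,t_s^{-1/2}\le52\sqrt{\ell\Delta/\Lambda}\le52\ell.$$

Finally, let $W$ be the final subspace. If $u_j\in W$, the slack bound is trivial. Otherwise $j$ was live throughout, and each shrink decreased $\alpha_j$ by

$$t\alpha_j'\ge t|u_j'|\ge t\,\mathrm{dist}(u_j,W).$$

Hence $s_j(x)\ge\beta_j-\alpha_j\ge r\,\mathrm{dist}(u_j,W)$. ∎

### B.3 Bounding the Volume

*Proof of Lemma 5.* For $S\subseteq[m]$, let $\mathrm{vol}_S(x)$ be the volume spanned by the vectors $u_j/s_j(x)$ with $j\in S$. Set $\mathrm{vol}_\emptyset=1$.

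If these normals are dependent, the volume is zero. Otherwise it equals $\prod_{j\in S}\rho_j/|s_j(x)|$, where $\rho_j$ is the distance from $u_j$ to the span of the earlier normals in $S$. Under $\gamma$, given the earlier slacks, $s_j(x)/\rho_j$ is a Gaussian of variance one. Every such Gaussian $X$ satisfies

$$\mathbb E|X|^{-1/2}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|\xi|^{-1/2}\,d\xi<3.$$

Thus $\int\mathrm{vol}_S^{1/2}d\gamma\le3^{|S|}$, and

$$\mathbb E_{\mathcal C}\sum_{S\subseteq[m]}e^{-\ell|S|}\mathrm{vol}_S^{1/2}\le e^\delta(1+1/m)^m\le e^{\Delta+1}.$$

Apply Markov's inequality to this bound and to the two bounds of Lemma 13. With probability at least $0.97$, all of the following hold:

$$\mathrm{vol}_S\le10^4e^{2\Delta+2+2\ell|S|}\ \text{ for every }S,\qquad\dim W\le2000\Delta,\qquad 1/r\le(5200\ell)^2.\tag{7}$$

Assume (7). The volume $|w_1\wedge\dots\wedge w_J|$ is convex and even in each argument. So it suffices to bound it when the $w_i$ are distinct vectors of the form $u_j/s_j(x)$. By Lemma 13, each of them satisfies $|\pi_{W^\perp}w_i|\le1/r$.

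Write $w_i=\pi_Ww_i+\pi_{W^\perp}w_i$, and expand the wedge product into $2^J$ terms. A term with more than $\dim W$ factors in $W$ vanishes. In any other term, the factors in $W$ span volume at most $e^{O(\ell\Delta)}$ by (7), because projection does not increase volume. Each remaining factor has length at most $(5200\ell)^2$. Therefore

$$|w_1\wedge\dots\wedge w_J|\le2^J\,e^{O(\ell\Delta)}\,(5200\ell)^{2J},$$

which is the claimed bound for a suitable universal constant $C_0$. ∎
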